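# One Spare Slot Suffices: Near-Optimal Deployment and Routing for LLMs under Adversarial Drift

Claude

*Autonomous unpublished manuscript*

## Abstract

An LLM service can keep only $M$ of its $N$ models live, can change that set only at $K$ maintenance windows, and learns the quality of only the answers it serves. We study this problem over $T$ queries when queries and answer qualities are adversarial. The benchmark is the best query-dependent router in an arbitrary finite class $\Pi$ whose members use at most $s$ models at a time. If $M=s$, the regret can be $\Omega(T/\sqrt K)$, which becomes $\Omega(T^{2/3})$ once redeployment has a price. We show that one more slot removes this barrier. With $h=M-s\ge1$ spare slots and $\rho=M/h$, our algorithm `PatchRoute` has regret

$$O\Big(\sqrt{\rho NT\ln|\Pi|}+\frac{\rho NT\ln|\Pi|}{hK}\Big).$$

Up to logarithms, the first term cannot be improved, including its factor $\sqrt\rho$. The same holds for the second term when a constant fraction of the slots is spare. The guarantee allows streaming arrivals and throughput limits, and it extends to a cost budget. We also show that an adversarial bandit that keeps two arms loaded, observes only the arm it pulls, and pays one unit per load has minimax regret $\Theta(\sqrt{NT})$. With one loaded arm the rate is known to be $\widetilde\Theta(N^{1/3}T^{2/3})$.

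## 1 Introduction

Large language models (LLMs) have different strengths, and a service gains by matching each query to a suitable model (Ding et al., 2024; Ong et al., 2025). A router can only call models that are running. Memory and provider quotas limit how many can run at once, and replacing one takes far longer than answering a query.

Li & Li (2026) formalized this as a problem on two timescales. At most $M$ models are deployed at each of $K$ update points, and queries are routed among them in between. They give a regret bound of $\widetilde O(\sqrt{MKT}+NT/(MK))$, which is $\widetilde O(T^{2/3})$ for the best $K$. In their analysis the scores of each model are i.i.d., and the benchmark ignores the content of the query. Yet the purpose of a router is to exploit that content, and workloads change over time. This leaves the main question open: **what do a concurrency cap and infrequent redeployment cost, when we must compete with real routers on an arbitrary workload?**

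The theory of switching costs suggests a high price. With one slot and a unit fee per change, adversarial bandits have regret $\widetilde\Theta(N^{1/3}T^{2/3})$ (Dekel et al., 2014; Gan, 2026). The known ways around this bound use more feedback, either from every hosted model (Shi et al., 2022) or from every model (Asi et al., 2026). For LLMs, that means generating and grading several answers per query. These results also compete only with a single model (Table 1).

There are three obstacles. The random choice of a deployment perturbs the estimates for a whole stage in the same direction, so their variance grows quadratically with the stage length. Each measurement of a doubtful model uses up a real query. Finally, there may be exponentially many routers, and two of them need not fit under the cap together.

`PatchRoute` deploys one random *incumbent* router and fills the spare slots with random *challenger* models. It splits the difference between any router and the incumbent into *patches*, each of which needs only one extra model. The available patches give an unbiased estimate for every router at once. During the stage, the algorithm moves traffic toward patches that are doing well. The reward gained in this way cancels the quadratic variance.

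We make the following contributions.

- **Problem formulation.** We pose deployment and routing with adversarial queries and rewards, one observation per query, and an arbitrary class of routers. The number of spare slots turns out to govern the rate.
- **Algorithm and upper bounds.** One spare slot gives regret of order $\sqrt T+T/K$, with logarithmic dependence on $|\Pi|$ (Theorem 1). With i.i.d. queries and costs, a budget can also be met in expectation while the rewards remain adversarial (Theorem 3).
- **Exact rates against the best model.** For $2\le M\le N/\ln N$, the minimax regret is $\Theta(\min\{T,\sqrt{NT}+NT/(MK)\})$ (Theorem 2). If models can instead be loaded at any time for a fee $F$, it is $\Theta(\min\{T,\sqrt{(1+F)NT}\})$ (Corollary 1).
- **Lower bounds.** The spare slot is necessary (Theorem 4). So are both terms of our bound (Theorem 5) and the factor $\sqrt\rho$ in the first term (Theorem 6).

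**Table 1.** Learning with a limited active set. A dagger marks bounds that include a unit fee per load.

| Source | Rewards | Observed per query | Benchmark | Slots | Regret |
|---|---|---|---|---|---|
| Li & Li (2026) | i.i.d. | routed model | query-independent mix | $M$ | $\widetilde O(\sqrt{MKT}+\frac{NT}{MK})$ |
| Dekel et al. (2014); Gan (2026) | adversarial | routed model | one model | 1 | $\widetilde\Theta(N^{1/3}T^{2/3})$ † |
| Shi et al. (2022) | adversarial | all hosted models | one model | $\ge2$ | $O(\sqrt T)$ for fixed $N$ † |
| Asi et al. (2026) | adversarial | all models | one model | polylog | $\widetilde O(\sqrt T)$ † |
| Corollary 1 | adversarial | routed model | one model | 2 | $\Theta(\sqrt{NT})$ † |
| Theorem 1 | adversarial | routed model | routers on $s$ models | $\ge s+1$ | $O(\sqrt{\rho NT\ln\lvert\Pi\rvert}+\frac{\rho NT\ln\lvert\Pi\rvert}{hK})$ |

## 2 System Model

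**Rounds and Stages.** There are $T=KL$ rounds, split into $K$ stages $I_k=\{(k-1)L+1,\dots,kL\}$. Round $t$ has a query $x_t$ and a reward vector $r_t\in[0,1]^N$, where $N\ge2$.

**LLM Pool and Deployment.** At the start of stage $k$, the algorithm learns the pool $\mathcal M_k\subseteq[N]$ of available models. Before seeing any query of the stage, it deploys a set $\mathcal D_k\subseteq\mathcal M_k$ with $|\mathcal D_k|\le M$, where $M\le N$. The pools, queries and rewards are arbitrary and are fixed before play.

**Routing and Throughput.** In round $t\in I_k$, the algorithm sees $x_t$ and chooses a distribution $y_t$ on $\mathcal D_k$. This distribution must obey known throughput limits $y_t(m)\le\alpha_m$. The algorithm draws $m_t\sim y_t$ and observes only $r_t(m_t)$.

**Routers and Headroom.** We are given a finite class $\Pi$ of at least two routers. At the start of stage $k$, each router $\pi$ names a *footprint* $S_k(\pi)\subseteq\mathcal M_k$ of at most $s$ models. In round $t\in I_k$, it recommends a distribution $\pi_t=\pi(k,x_t)$ on $S_k(\pi)$ that obeys the throughput limits. For a mixture $\nu\in\Delta(\Pi)$, write $\nu_t=\sum_\pi\nu(\pi)\pi_t$. The *headroom* is $h=M-s$, and $\rho=M/h$. Three examples show the range of this definition.

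- *Fixed models.* All models are always available, $\alpha_m=1$, and $\Pi$ consists of the $N$ constant routers. Here $s=1$.
- *Streaming models.* A router uses one available model at a time and changes it at up to $n$ update points. Here $s=1$ and $\ln|\Pi|\le(n+1)\ln(NK)$.
- *Contextual routers.* A router combines $s$ models with a classifier from a family $\mathcal H$ that maps queries to $[s]$. Here $\ln|\Pi|\le s\ln N+\ln|\mathcal H|$.

**Regret.** We measure performance by

$$\mathrm{Regret}=\max_{\pi\in\Pi}\sum_{t=1}^T\langle\pi_t,r_t\rangle-\mathbb E\sum_{t=1}^Tr_t(m_t).\tag{1}$$

**Budget.** A fixed price for cost can be absorbed into $r_t$. For a budget constraint we use the following assumption, which is needed only in Theorem 3.

**Assumption 1.** Each round has a cost vector $c_t\in[0,1]^N$, of which only $c_t(m_t)$ is observed. The per-query budget is $b\le1$.

1. The pairs $(x_t,c_t)$ are i.i.d. The law of $x_t$ is known, and $\mathbb E[c_t\mid x_t]=\bar c$ for an unknown vector $\bar c$.
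2. Each $r_t$ is an arbitrary function of $(x_{t'},c_{t'})_{t'\le t}$, fixed before play.
3. A known fallback router obeys the cap and the throughput limits. Its expected cost is at most $b-\zeta$ in every round, for a known $\zeta>0$.

A mixture $\nu$ is *admissible* if $\mathbb E\langle\nu_t,\bar c\rangle\le b$ for all $t$.

## 3 `PatchRoute`: Deployment and Routing with Spare Slots

Assume $h\ge1$ and put $\gamma=1/(100\rho)$. The algorithm has parameters $A>0$ and $B\ge0$. In each stage it also uses an exploration profile $a\in(0,1]^N$ with $\sum_ja(j)\le h$. These are specified at the end of the section.

> **Algorithm 1: `PatchRoute`.** For $k=1,\dots,K$:
>
> 1. Compute the router weights $p_k$ by (2).
> 2. Draw an incumbent $\pi^0\sim p_k$ and, independently, a challenger set $J$ with marginals (3).
> 3. Deploy $\mathcal D_k=S_k(\pi^0)\cup J$.
> 4. For each $t\in I_k$, form the directions (5), route by (6), and record the estimates (7).
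> 5. Set $\widehat G_k=\sum_{t\in I_k}\hat g_t$.

**Model Deployment Phase (Stage Start).** Let $\psi(z)=Az\ln z-4B\sqrt z$, and set

$$p_k=\arg\max_{p\in\Delta(\Pi)}\Big\{\sum_{i<k}\langle p,\widehat G_i\rangle-\sum_\pi\psi(p(\pi))\Big\},\qquad \eta_k(\pi)=\frac{3}{A+B/\sqrt{p_k(\pi)}}.\tag{2}$$

Every weight is positive because $\psi'(0^+)=-\infty$. Within a stage we write $p=p_k$ and $\eta=\eta_k$. For $j\in\mathcal M_k$, let

$$f(j)=\sum_{\pi:\,j\in S_k(\pi)}p(\pi),\qquad q(j)=\frac14\Big(a(j)+\frac{f(j)}\rho\Big).\tag{3}$$

Then $q(j)\le1/2$ and $\sum_jq(j)\le(h+s/\rho)/4\le h/2$.

Pack the available models into bins in index order, closing a bin when the next model would raise its $q$-mass above one. Every closed bin has mass above $1/2$, so there are at most $h$ bins. Independently from each bin, draw at most one challenger, choosing $j$ with probability $q(j)$. The resulting set $J$ has at most $h$ members, so $|\mathcal D_k|\le M$.

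**Request Routing Phase (Intra-Stage).** Fix $t\in I_k$, and let $u=\pi^0_t$ be the incumbent's recommendation. For each router, define

$$d^+_\pi=(\pi_t-u)_+,\qquad d^-_\pi=(u-\pi_t)_+,\qquad \sigma_\pi=d^+_\pi/\|d_\pi^+\|_1,$$

with $\sigma_\pi=0$ if $\pi_t=u$. The *patch* of $\pi$ at model $j$ is the vector $d^+_\pi(j)e_j-\sigma_\pi(j)d^-_\pi$. It moves traffic from the incumbent's models to $j$ alone. The patches of $\pi$ sum to $\pi_t-u$.

Only the patches at challengers are used, so they must be reweighted. Plain inverse probabilities could ask the incumbent to give up more traffic than it has. We therefore let each bin yield to the bins before it. Put $w=\sum_\pi p(\pi)\sigma_\pi$. For bin $i$, let $z_i=w(j)/(8\rho q(j))$ if its challenger is $j$, and let $z_i=0$ if it has none. Let $\bar z_i=\sum_{j\in\text{bin }i}w(j)/(8\rho)$. For a model $j$ in bin $i(j)$, set

$$\theta(j)=\frac{\mathbf 1\{j\in J\}}{q(j)}\prod_{i<i(j)}\frac{1-z_i}{1-\bar z_i},\tag{4}$$

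and set $\theta(j)=0$ outside $\mathcal M_k$. The reweighted sum of the patches of $\pi$ is

$$V_t(\pi)=\sum_j\theta(j)d^+_\pi(j)e_j-\kappa_\pi d^-_\pi,\qquad \kappa_\pi=\langle\theta,\sigma_\pi\rangle.\tag{5}$$

Each router has a running score $X_t(\pi)=\eta(\pi)\sum_{t'\in I_k,\,t'<t}\hat g_{t'}(\pi)$. Let $\operatorname{clip}$ denote projection onto $[-\gamma,\gamma]$, and let $\omega_t=1+(kL-t)/L\in[1,2]$. The algorithm routes with

$$y_t=u+\sum_\pi p(\pi)\beta_t(\pi)V_t(\pi),\qquad \beta_t(\pi)=3\gamma+\omega_t\operatorname{clip}(X_t(\pi))\in[\gamma,5\gamma].\tag{6}$$

We call $\beta_t(\pi)$ the *stake* on $\pi$. After observing the reward, the algorithm records

$$\hat g_t(\pi)=-\frac{V_t(\pi)(m_t)\,\big(1-r_t(m_t)\big)}{y_t(m_t)}.\tag{7}$$

A round takes $O(N|\Pi|)$ arithmetic operations.

**Parameters.** We use two tunings.

- *Tuning I (any class):* $a(j)=h/N$, $\;A=1500\rho NL/h+\sqrt{500\rho NT/\ln|\Pi|}$, $\;B=0$.
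- *Tuning II (fixed models):* $a(j)=\min\{1,h\sqrt{p_k(j)/N}\}$, $\;A=3000L$, $\;B=3000L\sqrt N/h+16\sqrt T$.

**Algorithmic Innovations.** The vector $V_t(\pi)$ serves both as the statistic that is estimated in (7) and as the direction in which traffic moves in (6). If an estimate drifts far from zero during a stage, the algorithm therefore earns reward from that drift. A patched incumbent usually lies outside $\Pi$, and this freedom is what lets a single spare slot serve an arbitrary class.

## 4 Theoretical Results

All constants hidden in $O$, $\Omega$ and $\Theta$ are absolute unless stated otherwise. We have not optimized them.

### 4.1 Upper Bound

**Theorem 1.** *Let $h\ge1$. `PatchRoute` with Tuning I always obeys the concurrency cap and the throughput limits. For every router class and every sequence of pools, queries and rewards,*

$$\mathrm{Regret}\le R:=45\sqrt{\rho NT\ln|\Pi|}+1500\,\frac{\rho NT\ln|\Pi|}{hK}.$$

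When $M\ge2s$, we have $\rho\le2$. The first term then has the order of the EXP4 bound for a learner with no cap at all (Auer et al., 2002), and staging adds only a term proportional to $T/K$. Against fixed models we obtain the exact rate.

**Theorem 2.** *For the class of fixed models and $M\ge2$, Tuning II gives regret $O\big(\sqrt{NT}+(N/M+\ln N)\,T/K\big)$. If $N\ge3$ and $2\le M\le N/\ln N$, the minimax regret is*

$$\Theta\Big(\min\Big\{T,\ \sqrt{NT}+\frac{NT}{MK}\Big\}\Big).$$

**Corollary 1.** *Consider the class of fixed models without stages. The learner starts with any $M$ models, and before any round it may replace deployed models for a fee of $F\ge0$ each. For every $2\le M\le2N/3$, the minimax value of regret plus expected fees is*

$$\Theta\big(\min\{T,\sqrt{(1+F)NT}\}\big).$$

Thus a second slot lowers the exponent from $2/3$ to $1/2$ without any additional feedback. Further slots, up to $2N/3$, change only the constant.

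**Theorem 3.** *Let $h\ge1$. Under Assumption 1, a variant of `PatchRoute` obeys the cap and the throughput limits and satisfies $\mathbb E\sum_tc_t(m_t)\le bT$. For every admissible mixture $\nu$,*

$$\mathbb E\sum_{t=1}^T\big(\langle\nu_t,r_t\rangle-r_t(m_t)\big)=O\Big(\frac{R+\sqrt N\,\big(T/K+\ln^2(NT)\big)}{\zeta}\Big).$$

This covers the time-varying oracle of Li & Li (2026), with its support bounded by $s$ in place of $M$. Every feasible mix of $s$ models is a convex combination of vertices of $\{y\in\Delta([N]):y\le\alpha\}$ with support at most $s$. There are at most $(N+1)^s$ such vertices, and a growing pool takes at most $N$ values. The oracle is therefore an admissible mixture over a class with $\ln|\Pi|\le Ns\ln(N+1)$. For fixed $N$ and $\zeta$, the regret is $O(\sqrt T+T/K)$ even if the rewards drift arbitrarily.

**Practical guidance.** The bound improves as updates become more frequent. The staging term stops mattering once $K\gtrsim\sqrt{\rho NT\ln|\Pi|}/h$. One spare slot secures the $\sqrt T$ rate, and a constant fraction of spare slots removes the factor $\rho$.

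**Why existing analyses do not apply.** Confidence intervals have no fixed mean to estimate here. Treating a stage as one bandit round (Arora et al., 2012) gives regret of order $T/\sqrt K$. Treating each router as an arm would take $2s$ slots to compare two routers, and its regret would be polynomial in $|\Pi|$.

**Proof ideas.** We split the regret into a deployment part and a routing part. The deployment part contains the usual second-order term $\frac12\sum_\pi p\eta\widehat G_k^2$, which can be of order $L^2$ per stage.

Apart from a mean-zero term, routing earns the sum over rounds of a running score times its next increment. A discrete form of $\int X\,dX=X^2/2$ shows that these earnings cover the same second-order term. The error is the sum of the squared increments, which is only of order $L$. The proofs are in Appendix C.

### 4.2 Lower Bound

In this subsection all models are always available and $\alpha_m=1$. Each statement holds for every randomized algorithm, on some sequence fixed before play.

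**Theorem 4.** *Let $N=2s$ and $0\le h\le s/3$. There is a class of two routers for which*

$$\mathrm{Regret}\ge\frac16\min\Big\{\frac T{\sqrt K},\ \frac{NT}{8hK}\Big\},$$

*where the second expression is infinite if $h=0$. In particular, with no spare slot, $\mathrm{Regret}+K=\Omega(T^{2/3})$ for every $K$ and every $s$.*

**Theorem 5.** *Let $M\le2N/3$ and let $n$ divide $K$. For the class of $N^n$ routers that fix one model on each of $n$ equal blocks,*

$$\mathrm{Regret}=\Omega\Big(\min\Big\{T,\ \sqrt{nNT}+\frac{nNT}{MK}\Big\}\Big).$$

Since $n=\ln|\Pi|/\ln N$, Theorem 1 is tight up to a factor $\ln N$ whenever $\rho=O(1)$ and $M\le 2N/3$. The next result shows that low headroom raises even the leading term.

**Theorem 6.** *There is an absolute constant $C$ with the following property. Let $h\ge1$, let $\ell=\log_2T$, and let $n$ divide $K$. Suppose that $N\ge CM\ell^2$, $\;T/K\ge M\rho^3$ and $T\ge nN\rho^3$. Then there is a class with footprints of size at most $s$ and $\ln|\Pi|\le n\ell\ln N$ for which*

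$$\mathrm{Regret}=\Omega\Big(\frac{\sqrt{\rho\,nNT}}{\ell}\Big)=\Omega\Bigg(\sqrt{\frac{\rho NT\ln|\Pi|}{\ell^3\ln N}}\Bigg).$$

**Proof ideas and intuition.** In Theorem 6, a router fills almost all of its slots with specialists. It needs its one generalist only in the rare stages where all of its specialists fail. One hidden router has a slightly better generalist in its own rare stages.

The learner can test generalists for free only when its own specialists fail, and those stages almost never coincide with the hidden router's. Every other test forfeits a constant reward. The spare slots recover only an $\widetilde O(1/\rho)$ fraction of the rare stages, which cannot pay for enough tests. The proofs are in Appendix D.

**Discussion.** The $\Omega(T^{2/3})$ construction of Li & Li (2026) changes the best model about $T^{1/3}$ times. In our terms its benchmark has $\ln|\Pi|\approx T^{1/3}$, so it is consistent with a regret of $\sqrt{T\ln|\Pi|}$. For a benchmark of fixed complexity, Theorems 1 and 4 show that the worst-case exponent of $\min_K(\mathrm{Regret}+K)$ is at least $2/3$ without a spare slot and is $1/2$ with one.

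## 5 Conclusion

One spare slot lets a staged, capped service compete at the $\sqrt T$ rate with any finite class of routers, under adversarial rewards and with one observation per query. The price of low headroom in the leading term is $\sqrt{M/h}$, up to logarithms.

The results are theoretical, and we report no experiments. The guarantees hold in expectation, and the running time is linear in $|\Pi|$. Two rates remain open: the exact dependence of the staging term on $\rho$, and the term $(T/K)\ln N$ in Theorem 2 when $M>N/\ln N$.

## A Related Work

### A.1 LLM Routing

Trained routers choose a model from features of the query (Ding et al., 2024; Ong et al., 2025). Online routers that handle drift and budgets include those of Taberner-Miller (2026) and Lee & Wong (2026). Our model of stages, arrivals, a concurrency cap, throughput limits and an expected-cost budget comes from Li & Li (2026). Their benchmark may use all $M$ slots. Theorem 4 shows that our rate is impossible against routers that do so.

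### A.2 Multi-armed Bandits

Three works are closest to ours in method.

1. Shi et al. (2022) showed that hosting two arms permits $\sqrt T$ regret with switching costs. They pair a primary arm with secondary arms and adapt quickly within that group. Their learner observes every hosted arm, and their benchmark is a fixed arm.
2. Gan (2026) determined the exact rate with one slot. His algorithm draws one arm from the current weights and another from a mixture of those weights with the uniform distribution. It estimates their difference and uses short detours to cancel covariance terms created by blocking. Our deployment rule for $s=h=1$ is close to this sampling rule.
3. Asi et al. (2026) use gains over a sampled baseline to limit the number of experts ever followed, under full information.

The idea that gains within a block can pay for slow updates between blocks is therefore not ours. What we add is the patch decomposition, a cancellation that works with one observation per round for all routers at once, and lower bounds in terms of headroom.

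Several other ingredients are borrowed. Exponential weighting of routers is from EXP4 (Auer et al., 2002). The square-root regularizer goes back to Audibert & Bubeck (2009), and Zimmert & Seldin (2020) combined it with entropy to handle delays. Betting on a running score while staying close to a baseline appears in Even-Dar et al. (2008) and Kapralov & Panigrahy (2011). The weights (4) are a simple form of contention resolution (Chekuri et al., 2014). The budget argument uses the Lagrangian method of Immorlica et al. (2019) and Castiglioni et al. (2022), with the optimistic update of Rakhlin & Sridharan (2013).

Memory-bounded learning (Peng & Rubinstein, 2023; Braverman et al., 2026) limits the statistics that a learner stores. Our cap limits the models that it may call.

## B Summary of Notation

| Symbol | Meaning |
|---|---|
| $T,\ K,\ L,\ I_k$ | horizon, number of stages, stage length, rounds of stage $k$ |
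| $N,\ M,\ s$ | number of models, concurrency cap, footprint bound |
| $h=M-s,\ \rho=M/h$ | headroom and inverse fraction of spare slots |
| $p_k,\ \eta_k$ | router weights and learning rates |
| $u,\ J,\ \theta$ | incumbent's recommendation, challengers, challenger weights |
| $V_t,\ \beta_t$ | directions and stakes |
| $\hat g_t,\ \widehat G_k,\ X_t$ | round estimate, stage estimate, running score |

## C Technical Analysis

Let $\mathbb E^k$ condition on everything before the deployment draw of stage $k$. Let $\mathbb E_t$ condition on everything before $m_t$ is drawn. Lemmas 1–5 use only one property of the environment: the queries and rewards of stage $k$ are fixed under $\mathbb E^k$. For $t\in I_k$, define

$$P_t=\sum_\pi p(\pi)\pi_t,\qquad y^0_t=u+3\gamma\sum_\pi p(\pi)V_t(\pi),\qquad \Gamma(\pi)=\frac5{\min_{j\in S_k(\pi)}a(j)}.$$

Both tunings satisfy

$$\eta(\pi)\,L\,\Gamma(\pi)\le\gamma\qquad\text{for every stage and router.}\tag{8}$$

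For Tuning I, this holds because $\eta=3/A\le h/(500\rho NL)$. For Tuning II, it holds because $\rho\le2$ and $\eta(j)\le a(j)/(1000L)$. In Tuning II, the requirement $\sum_ja(j)\le h$ follows from $\sum_j\sqrt{p(j)}\le\sqrt N$.

### C.1 Feasibility and Estimation

**Lemma 1 (Challenger weights).** *In every round and for every $j\in\mathcal M_k$,*

$$\mathbb E^k[\theta(j)\mid\pi^0]=1,\qquad\theta(j)\le\frac5{a(j)},\qquad f(j)\theta(j)\le5\rho,\qquad\sum_\pi p(\pi)\kappa_\pi=\langle w,\theta\rangle\le10\rho.$$

*Proof.* If $\sigma_\pi(j)>0$, then $j\in S_k(\pi)$. Hence $w(j)\le f(j)\le4\rho q(j)$, and so $z_i\in[0,1/2]$. The vector $w$ does not depend on $J$. Given $\pi^0$, the bins are independent and $z_i$ has mean $\bar z_i$. This proves the first claim.

Since $\sum_jw(j)\le1$, every product of distinct factors $1-\bar z_i$ is at least $1-1/(8\rho)\ge7/8$. Thus $\theta(j)\le8/(7q(j))$, and (3) gives the next two claims. Finally,

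$$\langle w,\theta\rangle\le\frac87\cdot8\rho\sum_iz_i\prod_{i'<i}(1-z_{i'})=\frac{64\rho}7\Big(1-\prod_i(1-z_i)\Big)\le10\rho.\qquad\square$$

**Lemma 2 (Routing and estimates).** *The following hold in every round, for every router $\pi$.*

*(a) For any stakes in $[\gamma,5\gamma]$, the vector $y_t$ is a distribution on $\mathcal D_k$, and*

$$\frac{u(m)}2+\gamma\,\theta(m)\sum_{\pi'}p(\pi')d^+_{\pi'}(m)\ \le\ y_t(m)\ \le\ \alpha_m.\tag{9}$$

*(b) $\mathbb E_t\,\hat g_t(\pi)=\langle V_t(\pi),r_t\rangle$, $\;\mathbb E^kV_t(\pi)=\pi_t-P_t$, and $\mathbb E^ky_t^0=P_t$.*

*(c) $\kappa_\pi\le\Gamma(\pi)$, $\;\hat g_t(\pi)\le2\Gamma(\pi)$, and $|\langle V_t(\pi),v\rangle|\le\Gamma(\pi)$ for all $v\in[0,1]^N$.*

*(d) With the convention $0/0=0$,*

$$\mathbb E_t\,\hat g_t(\pi)^2\le\sum_m\frac{\theta(m)^2d^+_\pi(m)}{y_t(m)}+2\kappa_\pi^2.$$

*Proof.* (a) Each $V_t(\pi)$ is supported on $\mathcal D_k$, and its coordinates sum to zero. Since $d^-_\pi\le u$, Lemma 1 shows that the negative parts remove at most $5\gamma\cdot10\rho\cdot u(m)=u(m)/2$ from coordinate $m$. This gives the lower bound.

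For the upper bound, note that $d^+_\pi(m)\le(\alpha_m-u(m))\mathbf 1\{m\in S_k(\pi)\}$. The positive parts therefore add at most $5\gamma\theta(m)f(m)(\alpha_m-u(m))\le(\alpha_m-u(m))/4$.

(b) By (9), $y_t(m)>0$ whenever $V_t(\pi)(m)\ne0$. So $\mathbb E_t\,\hat g_t(\pi)=-\langle V_t(\pi),\mathbf 1-r_t\rangle=\langle V_t(\pi),r_t\rangle$. Lemma 1 gives $\mathbb E^k[V_t(\pi)\mid\pi^0]=\pi_t-u$, and $\mathbb E^ku=P_t$. The remaining two identities follow.

(c) The vector $\sigma_\pi$ is supported on $S_k(\pi)$ and has mass at most one, so $\kappa_\pi\le\Gamma(\pi)$. The estimate is positive only if $d^-_\pi(m_t)>0$. In that case it is at most $\kappa_\pi u(m_t)/y_t(m_t)\le2\kappa_\pi$. The positive and negative parts of $V_t(\pi)$ both have mass $\kappa_\pi\|d^-_\pi\|_1\le\Gamma(\pi)$, which gives the last claim.

(d) The second moment is at most $\sum_mV_t(\pi)(m)^2/y_t(m)$, and the supports of $d^+_\pi$ and $d^-_\pi$ are disjoint. Now use $d_\pi^+(m)\le1$, $\;d_\pi^-(m)\le2y_t(m)$ and $\|d^-_\pi\|_1\le1$. $\square$

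### C.2 Regret Decomposition

By Lemma 2(b), $\mathbb E^k\widehat G_k(\pi)=\sum_{t\in I_k}\langle\pi_t-P_t,r_t\rangle$. Hence, for every $\nu\in\Delta(\Pi)$,

$$\mathbb E^k\sum_{t\in I_k}\langle\nu_t-y_t,r_t\rangle=\underbrace{\mathbb E^k\langle\nu-p_k,\widehat G_k\rangle}_{\text{deployment regret}}+\underbrace{\mathbb E^k\sum_{t\in I_k}\langle P_t-y_t,r_t\rangle}_{\text{routing regret}}.\tag{10}$$

### C.3 Analysis of Deployment Regret

**Lemma 3.** *On every sample path, for every $\tau\le K$ and $\nu\in\Delta(\Pi)$,*

$$\sum_{k\le\tau}\langle\nu-p_k,\widehat G_k\rangle\le A\ln|\Pi|+4B\sqrt{|\Pi|}+\frac12\sum_{k\le\tau}\sum_\pi p_k(\pi)\eta_k(\pi)\widehat G_k(\pi)^2.$$

*Proof.* Let $\Phi(G)=\max_{p\in\Delta(\Pi)}\{\langle p,G\rangle-\sum_\pi\psi(p(\pi))\}$, and let $D_\psi$ be the Bregman divergence of $\psi$. Take $G=\sum_{i<k}\widehat G_i$. Since $p_k$ is an interior maximizer, $G(\pi)-\psi'(p_k(\pi))$ does not depend on $\pi$. It follows that

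$$\Phi(G+\widehat G_k)-\Phi(G)-\langle p_k,\widehat G_k\rangle\le\sum_\pi\sup_{z\ge0}\big\{(z-p_k(\pi))\widehat G_k(\pi)-D_\psi(z,p_k(\pi))\big\}.$$

Fix one router and drop it from the notation. On $(0,2p]$ we have $\psi''\ge\psi''(p)/3=1/(p\eta)$. Lemma 2(c) and (8) give $\eta\widehat G_k\le2\gamma\le1$. So the concave function in braces has derivative at most $\widehat G_k-1/\eta\le0$ at $z=2p$. Its supremum is thus attained on $[0,2p]$, where it is at most

$$(z-p)\widehat G_k-\frac{(z-p)^2}{2p\eta}\le\frac12p\eta\widehat G_k^2.$$

Sum over $k\le\tau$. Since $\psi\le0$ on $[0,1]$, we have $\Phi(G)\ge\langle\nu,G\rangle$ for every $G$. Also $\Phi(0)=A\ln|\Pi|+4B\sqrt{|\Pi|}$. $\square$

### C.4 Analysis of Routing Regret

The routing regret contains the last term of Lemma 3 with the opposite sign. It also leaves a surplus, which we need only for the budget:

$$U_k=\frac1{2L}\sum_{t\in I_k}\sum_\pi\frac{p(\pi)}{\eta(\pi)}\operatorname{clip}(X_t(\pi))^2\ \ge0.$$

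**Lemma 4.** *In every stage,*

$$\mathbb E^k\sum_{t\in I_k}\langle P_t-y_t,r_t\rangle\le\mathbb E^k\Big[-\frac12\sum_\pi p(\pi)\eta(\pi)\widehat G_k(\pi)^2-U_k+\frac32\sum_{t\in I_k}\sum_\pi p(\pi)\eta(\pi)\hat g_t(\pi)^2\Big].$$

*Proof.* The score $X_t(\pi)$ is known before $m_t$ is drawn. By (6) and Lemma 2(b),

$$\mathbb E^k\langle y_t-P_t,r_t\rangle=\mathbb E^k\langle y_t-y_t^0,r_t\rangle=\mathbb E^k\sum_\pi p(\pi)\,\omega_t\operatorname{clip}(X_t(\pi))\,\hat g_t(\pi).\tag{11}$$

Fix a router and drop it from the notation. Let $\Delta_t=\eta\hat g_t$, and let $X=\eta\widehat G_k$ be the final score. Define $H(x)=\int_0^x\operatorname{clip}(v)\,dv$. This function is convex, and its derivative is 1-Lipschitz. It equals $x^2/2$ on $[-\gamma,\gamma]$, and $H(x)\ge\operatorname{clip}(x)^2/2$ everywhere. Smoothness gives

$$\operatorname{clip}(X_t)\Delta_t\ge H(X_t+\Delta_t)-H(X_t)-\Delta_t^2/2.$$

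Multiply by $\omega_t\le2$ and sum by parts. The score starts at zero, and $\omega_t$ decreases by $1/L$ per round and ends at one. Therefore

$$\sum_{t\in I_k}\omega_t\operatorname{clip}(X_t)\Delta_t\ \ge\ H(X)+\frac1{2L}\sum_{t\in I_k}\operatorname{clip}(X_t)^2-\sum_{t\in I_k}\Delta_t^2.\tag{12}$$

Let $\mathbb E'$ denote $\mathbb E^k$ conditioned further on $(\pi^0,J)$. The directions $V_t$ do not depend on the feedback within the stage. So $D=\eta\sum_t\langle V_t,r_t\rangle$ is a constant under $\mathbb E'$. By Lemma 2(c) and (8), $|D|\le\gamma$.

The difference $X-D=\sum_t(\Delta_t-\mathbb E_t\Delta_t)$ is a sum of martingale differences. Hence $\mathbb E'X=D$ and $\mathbb E'X^2\le D^2+\mathbb E'\sum_t\Delta_t^2$. By Jensen's inequality,

$$\mathbb E'H(X)\ge H(D)=\frac{D^2}2\ge\frac12\mathbb E'X^2-\frac12\mathbb E'\sum_t\Delta_t^2.$$

Take expectations in (12) and insert this bound. Multiply by $p(\pi)/\eta(\pi)$, sum over routers, and apply (11). $\square$

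### C.5 Total Regret Bound

**Lemma 5.** *Let $\tau\le K$ be a random number of stages such that the event $\{\tau\ge k\}$ is determined before the deployment draw of stage $k$. For every $\nu\in\Delta(\Pi)$,*

$$\mathbb E\sum_{k\le\tau}\Big[\sum_{t\in I_k}\langle\nu_t-y_t,r_t\rangle+U_k\Big]\le A\ln|\Pi|+4B\sqrt{|\Pi|}+\frac32\,\mathbb E\sum_{k\le\tau}\sum_{t\in I_k}\sum_\pi p_k(\pi)\eta_k(\pi)\hat g_t(\pi)^2.$$

*Under Tuning I, the right side is at most $R$.*

*Proof.* Multiply (10) and Lemma 4 by $\mathbf 1\{\tau\ge k\}$, sum over $k$, and apply Lemma 3. The terms in $\widehat G_k^2$ cancel, which proves the inequality.

Under Tuning I, $\Gamma=5N/h$. Lemma 2(c), Lemma 2(d) and (9) give

$$\sum_\pi p(\pi)\,\mathbb E_t\,\hat g_t(\pi)^2\le\frac1\gamma\sum_m\theta(m)+\frac{10N}h\langle w,\theta\rangle.$$

By the first claim of Lemma 1, the expectation of the right side under $\mathbb E^k$ is at most $100\rho N+10N\le110\rho N$. Since $\eta=3/A$, the bound in the lemma is at most $A\ln|\Pi|+495\rho NT/A\le R$. $\square$

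**Proof of Theorem 1.** Feasibility follows from $|J|\le h$ and Lemma 2(a). For the regret, apply Lemma 5 with $\tau=K$ and with $\nu$ concentrated on the best router. $\square$

**Proof of Theorem 2.** Identify each constant router with its model. If the incumbent is $i$, then $V_t(j)=\theta(j)(e_j-e_i)$, and $f(j)=p(j)$. Lemma 2(d), (9) and Lemma 1 give

$$p(j)\,\mathbb E_t\,\hat g_t(j)^2\le\theta(j)/\gamma+2p(j)\theta(j)^2\le110\rho\,\theta(j).$$

Since $\rho\le2$, the right side has expectation at most $220$ under $\mathbb E^k$. Also $\sum_j\eta(j)\le3\sqrt N/B$. By Lemma 5,

$$\mathrm{Regret}\le A\ln N+4B\sqrt N+\frac{990\,T\sqrt N}B\le126\sqrt{NT}+\frac{12000\,NL}{M-1}+3000L\ln N.$$

This proves the upper bound, and the regret never exceeds $T$. If $N\ge3$ and the integer $M$ is at most $N/\ln N$, then $\ln N\le N/M$ and $M\le2N/3$. Theorem 5 with $n=1$ then gives the matching lower bound. $\square$

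**Proof of the upper bound in Corollary 1.** Never loading a model costs at most $T$, so assume $(1+F)N\le T$. Set $L=\lceil\sqrt{(1+F)T/N}\rceil\le T$, and pad the horizon with zero rewards to a multiple of $L$. Theorem 2 with two slots gives regret $O(\sqrt{NT}+NL)$. The fees total at most $2FT/L$. Both quantities are $O(\sqrt{(1+F)NT})$. $\square$

### C.6 The Budget Constraint

We now prove Theorem 3. Put

$$\Lambda=1/\zeta\ge1,\qquad W=\sqrt N\big(L+\ln^2(NT)\big),\qquad\mu=\frac{\Lambda}{1/\eta+\sqrt T+W},$$

where $\eta=3/A$ is the rate of Tuning I. Let $\operatorname{proj}$ denote projection onto $[0,\Lambda]$.

**The variant.** Start with $\lambda'_1=Q_0=0$. At the start of stage $k$, if $Q_{k-1}+2L>\zeta L(K-k)$, use the fallback router for all remaining stages. Otherwise proceed as follows.

1. Let $\tilde c_k(m)$ be the mean cost observed for $m$ in earlier stages, or zero if $m$ was never called. Set
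$$\widehat Y_k=L\Big(\mathbb E_x\Big\langle\sum_\pi p_k(\pi)\pi(k,x),\tilde c_k\Big\rangle-b\Big),\qquad\lambda_k=\operatorname{proj}(\lambda'_k+\mu\widehat Y_k).$$
2. Run one stage of `PatchRoute` on the rewards $\big(r_t+\lambda_k(\mathbf 1-c_t)\big)/(1+\Lambda)\in[0,1]^N$.
3. Set
$$Y_k=\sum_{t\in I_k}\big(c_t(m_t)-b-\langle y^0_t-P_t,\tilde c_k\rangle\big),\qquad Q_k=Q_{k-1}+Y_k,\qquad\lambda'_{k+1}=\operatorname{proj}(\lambda'_k+\mu Y_k).$$

Let $\tau$ be the number of stages run before the fallback is used.

**Step 1: The budget holds.** By Lemma 2(b), $Y_k$ and $\sum_{t\in I_k}(c_t(m_t)-b)$ have the same expectation given the history before stage $k$. Both $y_t^0$ and $P_t$ are distributions, so $Y_k\le2L$. The stopping rule therefore ensures $Q_\tau\le\zeta L(K-\tau)$. Hence

$$\mathbb E\sum_tc_t(m_t)-bT\le\mathbb E\big[Q_\tau-\zeta L(K-\tau)\big]\le0.$$

If $\tau<K$, then $Q_\tau+2L>\zeta L(K-\tau-1)$. So in all cases

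$$L(K-\tau)\le\max_{\lambda\in[0,\Lambda]}\lambda Q_\tau+3\Lambda L.\tag{13}$$

**Step 2: The primal bound.** Condition on the whole sequence $(x_t,c_t)_t$. The modified rewards of stage $k$ are then fixed before its deployment draw, so Lemma 5 applies. Multiply its conclusion by $1+\Lambda$ and remove the conditioning.

Given the history before stage $k$, admissibility shows that $\sum_{t\in I_k}\langle y_t-\nu_t,c_t\rangle$ has expectation at least that of $Y_k$. We obtain

$$\mathbb E\sum_{k\le\tau}\Big[\sum_{t\in I_k}\langle\nu_t-y_t,r_t\rangle+\lambda_kY_k+\Lambda U_k\Big]\le2\Lambda R.$$

The fallback stages add at most $L(K-\tau)$ to the regret. By (13), the total regret is at most

$$2\Lambda R+3\Lambda L+\mathbb E\Big[\max_{\lambda\in[0,\Lambda]}\sum_{k\le\tau}(\lambda-\lambda_k)Y_k-\Lambda\sum_{k\le\tau}U_k\Big].\tag{14}$$

**Step 3: The dual bound.** For $\lambda\in[0,\Lambda]$, the two projections and Young's inequality give

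$$\begin{aligned}2\mu Y_k(\lambda-\lambda'_{k+1})&\le(\lambda-\lambda'_k)^2-(\lambda-\lambda'_{k+1})^2-(\lambda'_{k+1}-\lambda'_k)^2,\\2\mu\widehat Y_k(\lambda'_{k+1}-\lambda_k)&\le(\lambda'_{k+1}-\lambda'_k)^2-(\lambda'_{k+1}-\lambda_k)^2,\\2\mu(Y_k-\widehat Y_k)(\lambda'_{k+1}-\lambda_k)&\le\mu^2(Y_k-\widehat Y_k)^2+(\lambda'_{k+1}-\lambda_k)^2.\end{aligned}$$

Add these and sum over $k$. The maximum in (14) is then at most $\frac{\Lambda^2}{2\mu}+\frac\mu2\sum_{k\le\tau}(Y_k-\widehat Y_k)^2$.

**Step 4: The forecast error.** Write $Y_k-\widehat Y_k=E_1+E_2+E_3+E_4$, where the sums run over $I_k$:

$$\begin{aligned}E_1&=\sum_t\big(c_t(m_t)-\langle y_t,\bar c\rangle\big),&E_2&=\sum_t\langle P_t,\tilde c_k\rangle-bL-\widehat Y_k,\\E_3&=\sum_t\langle y_t-y_t^0,\tilde c_k\rangle,&E_4&=\sum_t\langle y_t,\bar c-\tilde c_k\rangle.\end{aligned}$$

Each of $E_1$ and $E_2$ is a sum of $L$ martingale differences bounded by one. Each therefore has conditional second moment at most $L$.

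For $E_3$, Lemma 2(c), Cauchy–Schwarz and (8) give

$$E_3^2\le4\Gamma^2L\sum_t\sum_\pi p(\pi)\operatorname{clip}(X_t(\pi))^2=\frac{8(\eta L\Gamma)^2}\eta U_k\le\frac{U_k}{2\eta}.$$

For $E_4$, Cauchy–Schwarz and Jensen's inequality give

$$\mathbb E\sum_{k\le\tau}E_4^2\le L\,\mathbb E\sum_{k\le\tau}\sum_{t\in I_k}\big(\bar c(m_t)-\tilde c_k(m_t)\big)^2.$$

Let $\iota=\ln(2NT^2)$. By the Azuma–Hoeffding inequality and a union bound, the following holds with probability at least $1-1/T$: for all $m$ and $i$, the mean of the first $i$ observed costs of $m$ is within $\sqrt{\iota/i}$ of $\bar c(m)$. At the $i$-th call of a model, at least $i-L$ of its calls belong to earlier stages. The right side is thus at most $L\big[N(L+\iota(1+\ln T))+1\big]=O(W^2)$.

Finally, use $(Y_k-\widehat Y_k)^2\le4(E_1^2+E_2^2+E_3^2+E_4^2)$. Since $\mu\le\Lambda\eta$, the contribution $2\mu E_3^2$ is at most $\Lambda U_k$, so it cancels in (14). What remains is

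$$2\Lambda R+3\Lambda L+\frac{\Lambda^2}{2\mu}+O\big(\mu(T+W^2)\big)=O\big(\Lambda(R+W)\big),$$

because $1/\eta$ and $\sqrt T$ are both $O(R)$. $\square$

## D Lower Bounds for Deployment and Routing

For Theorems 4–6 we give a distribution over input sequences under which every algorithm has large expected regret. For each algorithm, some fixed sequence is then at least as bad.

We also use the following block argument, as in Seldin & Lugosi (2016). Run independent copies of a distribution on $n$ consecutive blocks, and take the product of their router classes. The best router is chosen separately on each block, and earlier blocks act only as internal randomness for the learner. The lower bounds of the blocks therefore add.

### D.1 Proof of Theorem 4

Label the models by pairs $(i,v)\in[s]\times\{0,1\}$. Queries have types in $[s]$. For $v\in\{0,1\}$, router $\pi^v$ sends type $i$ to model $(i,v)$.

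In each of the first $K'\le K$ stages, draw $(i,v)$ uniformly and independently. Every query of that stage has type $i$. Model $(i,v)$ has reward one, and all other models have reward zero. All rewards in later stages are zero.

The learner deploys before the draw, so its expected reward is at most $LK'(s+h)/(2s)$. The better router earns $L(K'+|\Sigma|)/2$, where $\Sigma$ is a sum of $K'$ independent uniform signs. Khintchine's inequality gives $\mathbb E|\Sigma|\ge\sqrt{K'/2}$. The expected regret is therefore at least

$$L\Big(\sqrt{K'/8}-\frac{K'h}{2s}\Big).$$

Take $K'=\min\{K,\lfloor s^2/(8h^2)\rfloor\}$, with $K'=K$ if $h=0$. The display is then at least $L\sqrt{K'/32}$. Since $h\le s/3$, we have $K'\ge\min\{K,s^2/(16h^2)\}$. Substituting $s=N/2$ and $L=T/K$ proves the bound. The last claim follows from $\max\{K,T/\sqrt K\}\ge T^{2/3}$. $\square$

### D.2 Proof of Theorem 5 and of the Lower Bound in Corollary 1

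By the block argument, it suffices to treat $n=1$. Theorem 5.1 of Auer et al. (2002) gives, for all $N\ge2$ and $T$, a distribution over reward sequences on which every $N$-armed bandit algorithm has expected regret at least

$$\tfrac1{20}\min\{T,\sqrt{NT}\}.\tag{15}$$

For the staging term, give one uniformly random model reward one in every round, and give all others reward zero. Until that model is deployed, the run agrees with the run on the all-zero input. So it is deployed by stage $k$ with probability at most $kM/N$. Each stage $k\le\lfloor2N/(3M)\rfloor$ thus contributes regret at least $L/3$. Since $M\le2N/3$, this floor is at least $N/(3M)$. The regret is therefore at least

$$\tfrac19\min\{T,NL/M\}.\tag{16}$$

The larger of (15) and (16) proves Theorem 5.

For Corollary 1, (15) covers the case $F<1$. Suppose $F\ge1$. Put $\Delta=\min\{T,\lceil\sqrt{FNT}\rceil\}$, and take $n=\lfloor T/\Delta\rfloor\ge T/(2\Delta)$ disjoint intervals of length $\Delta$. Consider the all-zero input. If the learner makes at least $Nn/6$ loads in expectation, its fees are at least $FNT/(12\Delta)\ge\sqrt{FNT}/24$.

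Otherwise, call a pair of a model and an interval *touched* if the model is deployed at some time in the interval. The expected number of touched pairs is at most $Mn+Nn/6\le\frac56Nn$. So some pair is untouched with probability at least $1/6$. Give that model reward one on that interval, and leave all other rewards at zero. The regret on this input is at least $\Delta/6$. $\square$

### D.3 Proof of Theorem 6

Symbols introduced here are local to this subsection. By the block argument, it suffices to treat one block. We write $T$ and $K$ for its horizon and number of stages, so $N\rho^3\le T\le2^\ell$. We show that some class with $\ln|\Pi|\le\ell\ln N$ forces regret $\Omega(\sqrt{\rho NT}/\ell)$.

**Step 1: Parameters.** If $\rho\le64\ell^2$, the claim follows from (15). Otherwise set $\epsilon=16\ell^2/\rho\in[1/\rho,1/4]$ and $c_0=10^{-4}$. Let $d$ be the least nonnegative integer for which $w=2^{-d}$ satisfies $Tw^2\epsilon^3\le c_0N$. Since $T\epsilon^3\ge N$, we have $d\ge1$ and

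$$c_0N/4<Tw^2\epsilon^3\le c_0N.\tag{17}$$

Take $C\ge4/c_0$. Then (17) gives $w^2>1/T$, so $d\le\ell/2$. It also gives

$$Tw\epsilon\ge\frac{\sqrt{\rho NT}}{800\,\ell}\ge1.$$

It remains to prove a lower bound of $\Omega(Tw\epsilon)$. If $Kw<40$, then $Tw\epsilon\le10L$, and (16) suffices. So assume $Kw\ge40$.

**Step 2: Construction of Hard Instances.** Let $g=\lfloor(s-1)/d\rfloor$ and $n_0=\lfloor N/(2M)\rfloor\ge C\ell^2/4$. Since $s\ge M/2\ge\rho/2\ge2d$, we have $dg\ge s-d\ge M/4$.

Create $d$ rows, each with $n_0$ disjoint *bundles* of $g$ models. Call these models *specialists*. Their number lies between $M$ and $N/2$. The remaining models, at least $N/2$ of them, are *generalists*.

In each stage, every specialist is *able* independently with probability $1-2^{-1/g}$. The set of able specialists is displayed in each query of the stage. Able specialists have reward one, and other specialists have reward zero. Under the null law $\mathbb P_0$, the rewards of generalists are independent Bernoulli$(1/2)$ variables.

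A router is a pair $(S,m)$, where $S$ is the union of one bundle from each row and $m$ is a generalist. It uses an able member of $S$ if there is one, and otherwise it uses $m$. Its footprint has size $dg+1\le s$, and $\ln|\Pi|\le(d+1)\ln N\le\ell\ln N$.

Call a stage *$S$-hard* if $S$ has no able member. This happens with probability $w$. The law $\mathbb P_{S,m}$ differs from $\mathbb P_0$ only in that $m$ has mean $1/2+\epsilon$ in $S$-hard stages. Under this law, router $(S,m)$ earns $T(1-w/2+w\epsilon)$ in expectation. We draw $(S,m)$ uniformly.

**Step 3: Regret Accounting.** In each stage, extend the deployed specialists by a fixed rule to a set of exactly $M$ specialists. Call the stage *free* if none of these is able. Given the past, this has probability $w'=2^{-M/g}\le w$. Since $M-dg\le h+d\le2hd$,

$$w-w'\le w\,\frac{M-dg}g\le\frac{8d^2w}\rho\le\frac{w\epsilon}8.$$

Call a round *paid* if it lies in a non-free stage and is routed to a generalist. Call a stage a *collision* if it is free and $S$-hard, and $m$ is deployed in it. Let $Z$ count the paid rounds, $K_{\rm hard}$ the $S$-hard stages, and $K_{\rm col}\le K_{\rm hard}$ the collisions.

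In a non-free stage, a round has mean reward at most $1$, and at most $3/4$ if it is paid. In a free stage, a round has mean reward at most $1/2$, plus $\epsilon$ if the stage is a collision. So the learner earns at most $T(1-w'/2)-\mathbb EZ/4+\epsilon L\,\mathbb EK_{\rm col}$. Using $\mathbb EK_{\rm hard}=Kw$, the expected regret is at least

$$\mathbb E\Big[\frac Z4+\epsilon L(K_{\rm hard}-K_{\rm col})\Big]-\frac{Tw\epsilon}{16}.\tag{18}$$

**Step 4: Early Collisions Are Unlikely.** Call a stage *typical* if it is $S'$-hard for at most a fraction $\mathrm ew$ of all choices of $S'$, where $\mathrm e$ is Euler's number. That fraction is the product, over rows, of the fraction of bundles with no able member. By the AM–GM inequality, it is at most the $d$-th power of the overall fraction of such bundles.

Each bundle has no able member with probability $1/2$, independently. By Hoeffding's inequality, the overall fraction exceeds $\frac12(1+1/d)$ with probability at most $\exp(-n_0/(2d))$. Hence some stage is atypical with probability at most $2^\ell\exp(-C\ell/4)\le1/20$.

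Let $z=\lceil Tw\epsilon\rceil\le2Tw\epsilon$. Let $\mathcal B$ be the event that an atypical stage or a collision begins before $z$ paid rounds have been completed.

Define a third law $\mathbb Q_{S,m}$ on interaction transcripts. It agrees with $\mathbb P_0$, except that $m$ has mean $1/2+\epsilon$ in those of the first $z$ paid rounds that lie in typical $S$-hard stages. Until $\mathcal B$ occurs or $z$ paid rounds are completed, every call to $m$ in an $S$-hard stage is such a round. So $\mathbb P_{S,m}$ and $\mathbb Q_{S,m}$ agree up to that time. Pinsker's inequality gives

$$\mathbb P_{S,m}(\mathcal B)=\mathbb Q_{S,m}(\mathcal B)\le\mathbb P_0(\mathcal B)+\sqrt{\mathrm{KL}(\mathbb P_0\,\|\,\mathbb Q_{S,m})/2}.\tag{19}$$

We average (19) over $(S,m)$. Under $\mathbb P_0$, the transcript is independent of $(S,m)$. A typical free stage is a collision for at most a fraction $\mathrm ew\cdot2M/N$ of the pairs $(S,m)$. By (17) and $L\epsilon^3\ge M$, the average of $\mathbb P_0(\mathcal B)$ is at most

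$$\frac1{20}+\frac{2\mathrm eKw^2M}N\le\frac1{20}+\frac{2\mathrm ec_0M}{L\epsilon^3}\le\frac1{10}.$$

Each of the first $z$ paid rounds has a changed reward law for at most a fraction $2\mathrm ew/N$ of the pairs. The divergence between Bernoulli$(1/2)$ and Bernoulli$(1/2+\epsilon)$ is $-\frac12\ln(1-4\epsilon^2)\le4\epsilon^2$. By the chain rule and (17), the average divergence is at most

$$4\epsilon^2z\cdot\frac{2\mathrm ew}N\le16\mathrm ec_0\le\frac1{200}.$$

By Jensen's inequality, the square root in (19) averages to at most $1/20$. Thus $\mathcal B$ has overall probability at most $3/20$.

**Step 5: Conclusion.** The count $K_{\rm hard}$ is binomial with mean $Kw\ge40$. By Chebyshev's inequality, it is below $Kw/2$ with probability at most $1/10$. So, with probability at least $3/4$, the event $\mathcal B$ fails and $K_{\rm hard}\ge Kw/2$.

When $\mathcal B$ fails, either $Z\ge z$ or there is no collision. The bracket in (18) is always nonnegative, and on the event just described it is at least $Tw\epsilon/4$. The expected regret is therefore at least

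$$\frac3{16}Tw\epsilon-\frac1{16}Tw\epsilon=\frac{Tw\epsilon}8\ge\frac{\sqrt{\rho NT}}{6400\,\ell}.\qquad\square$$
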